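# Optimal Incentives for Eliciting Imprecise Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who holds a set of probability distributions can be paid so that reporting this set is uniquely optimal. Singh, Chau and Muandet (2025) achieved this by randomizing over fixed linear aggregations of the reported set. Their theorem does not say how much a wrong report costs, and we determine how large this cost can be made. With $n$ outcomes and bounded payments, we construct a randomized tailored scoring rule under which every report at Hausdorff distance $\varepsilon$ from the truth loses at least a constant times $\varepsilon^2$ for $n\le3$, $\varepsilon^2/\log(1/\varepsilon)$ for $n=4$, and $\varepsilon^{n/2}$ for $n\ge5$. The rule projects a random point onto the reported set and pays the Brier score of the projection. These rates, including the logarithm, are optimal among all randomized tailored rules whose aggregations are Pareto efficient and linear under mixtures of beliefs. For $n\ge5$, the best rate for fixed linear aggregations is only $\varepsilon^{n-2}$, whatever utility and randomization are used.

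## 1 Introduction

Decision-makers (DMs) often rely on probabilities supplied by someone else, and proper scoring rules are the standard way to pay for them (Savage, 1971; Gneiting and Raftery, 2007). The Brier score offers two guarantees. Honesty is uniquely optimal, and an error of size $\varepsilon$ costs a constant times $\varepsilon^2$. The second guarantee matters whenever accuracy takes effort, or the forecaster is a learning algorithm that optimizes only approximately.

When evidence is scarce or conflicting, a belief is better described by a *credal set*, that is, a closed convex set of distributions. Here even the first guarantee runs into impossibility theorems (Seidenfeld et al., 2012; Mayo-Wilson and Wheeler, 2016; Schoenfield, 2017). Singh et al. (2025) recover it by letting the DM announce a distribution over rules for aggregating expected utilities. Their main theorem states that a distribution with full support on the fixed linear aggregations turns a strictly proper precise score into a strictly proper imprecise probability (IP) score.

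We ask for the second guarantee. The difficulty is that two credal sets may differ only near a small piece of their boundary, and a bounded payment must deter errors at all such pieces at once. We measure a rule by its *margin*: the smallest expected loss from a report at Hausdorff distance at least $\varepsilon$ from the belief. Table 1 gives the best possible margins.

| Aggregations available to the DM | $n=2,3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
| Fixed linear | $\varepsilon^2$ | $\varepsilon^2/\log(1/\varepsilon)$ | $\varepsilon^{n-2}$ |
| Min-max only, with a random utility | $\varepsilon^2$ | $\varepsilon^2/\log(1/\varepsilon)$ | $\varepsilon^{n/2}$ |
| All mixture-linear | $\varepsilon^2$ | $\varepsilon^2/\log(1/\varepsilon)$ | $\varepsilon^{n/2}$ |

*Table 1: The optimal margin of a randomized tailored rule with unit budget, as $\varepsilon\to0$. Every entry is both an upper and a lower bound, up to constants depending on $n$. The classes are defined in Section 3.*

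**Our contributions.**

- We strengthen strict properness to an explicit margin that holds for all pairs of credal sets (Theorem 4.4). The rule can be run with a fixed utility and a random aggregation, or with min-max aggregation and a random utility.
- We prove that this margin is optimal for every $n$, over a class that contains the min-max, Hurwicz and fixed linear aggregations (Theorem 5.1).
- We determine the optimal margin of fixed linear aggregations, and find that it is polynomially smaller once $n\ge5$ (Theorems 4.2 and 5.1).
- We weaken the full-support hypothesis for strict properness (Proposition 4.1), and show that mixture-linearity cannot be dropped from the optimality theorem (Proposition 5.2).

Section 2 fixes notation, and Section 3 defines aggregations and margins. Section 4 constructs the rules, and Section 5 establishes their optimality. Sections 6 and 7 discuss earlier work and the scope of the results. All proofs are in the appendix.

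## 2 Preliminaries

Let $\mathcal O=\{1,\dots,n\}$ with $n\ge2$, and let $\Delta\subset\mathbb R^n$ be the probability simplex, with centre $\bar p$. An outcome-dependent payment is a vector $f\in\mathbb R^n$, and its expectation under $p$ is $\langle p,f\rangle$. The Euclidean norm is $|\cdot|$.

Put $H=\{v\in\mathbb R^n:\sum_o v_o=0\}$, $d=n-1$ and $m=n-2$. We write $\Pi$ for the orthogonal projection onto $H$, and $\mathbb B$ and $\mathbb S$ for the unit ball and unit sphere of $H$. The letters $c,C,\varepsilon_0$ denote positive constants that may change from line to line. They depend only on $n$ and, where it appears, on the parameter $\kappa$ below.

### 2.1 Precise Scoring Rules

A precise scoring rule is a Borel map $S:\Delta\to[0,1]^n$, where $S(q)_o$ is paid for the report $q$ at the outcome $o$. It is *strictly proper* if $\langle p,S(p)-S(q)\rangle>0$ whenever $p\neq q$. We write $G(p)=\langle p,S(p)\rangle$.

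**Definition 2.1** (cf. Agarwal, 2014). For $\kappa>0$, the rule $S$ is *$\kappa$-strongly proper* if
$$\langle p,S(p)-S(q)\rangle\ge\tfrac\kappa2|p-q|^2\qquad\text{for all }p,q\in\Delta.$$

The Brier score $S(q)_o=1-\frac12|q-\delta_o|^2$ is continuous and $1$-strongly proper, with $G(p)=\frac12+\frac12|p|^2$.

### 2.2 Credal Sets and Support Functions

Let $\mathcal K$ be the family of nonempty compact convex subsets of $\Delta$. The mixture of $P,Q\in\mathcal K$ with weight $\alpha\in[0,1]$ is
$$\alpha P+(1-\alpha)Q=\{\alpha p+(1-\alpha)q:p\in P,\ q\in Q\}.$$
The support function of a compact convex set $P$ is $h_P(v)=\max_{p\in P}\langle p,v\rangle$. We use the following standard facts (Schneider, 2014, Chapter 1).

- Support functions add under Minkowski addition.
- The support functions of nonempty compact convex subsets of $H$ are exactly the finite convex positively $1$-homogeneous functions on $H$.
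- For $P\in\mathcal K$, the restriction of $h_P$ to $H$ is differentiable at $v$ exactly when $\langle\cdot,v\rangle$ has a unique maximizer $p$ on $P$. Its gradient is then $p-\bar p$.
- The Hausdorff distance on $\mathcal K$ is $d_H(P,Q)=\max_{v\in\mathbb S}|h_P(v)-h_Q(v)|$.

## 3 A Framework for Measuring Incentives

We follow the protocol of Singh et al. (2025). The DM announces a lottery over aggregations, and the forecaster reports a credal set. The DM then draws an aggregation, acts optimally for the report, and pays the forecaster the realized utility.

### 3.1 Aggregation Functions

**Definition 3.1.** An *aggregation* is a map $\rho:\mathcal K\times\mathbb R^n\to\mathbb R$ with two properties.

1. *Pareto efficiency:* if $\langle p,f\rangle\ge\langle p,g\rangle$ for all $p\in P$, then $\rho(P,f)\ge\rho(P,g)$.
2. *Normalization:* $\rho(P,0)=0$, and $\rho(P,f+a\mathbf 1)=\rho(P,f)+a$ for all $a\in\mathbb R$.

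Comparing $f$ with $g+h_P(f-g)\mathbf 1$ gives
$$\rho(P,f)-\rho(P,g)\le h_P(f-g).\tag{1}$$
In particular, $\rho(\{p\},f)=\langle p,f\rangle$, so precise forecasters maximize expected payment.

**Definition 3.2.** An aggregation is *mixture-linear* if
$$\rho(\alpha P+(1-\alpha)Q,f)=\alpha\rho(P,f)+(1-\alpha)\rho(Q,f)$$
for all $P,Q,f$ and $\alpha\in[0,1]$. It is *fixed linear* if it is mixture-linear and also linear in $f$.

Mixture-linearity says that a coin of known bias, which selects one of two ambiguous sources, is evaluated by ordinary expectation. It is a numerical form of the independence axiom for sets of priors (Gajdos et al., 2008). It holds for min-max aggregation $\min_{p\in P}\langle p,f\rangle$, for its optimistic counterpart, and for their Hurwicz averages.

Fixed linear aggregations arise by weighting extreme points. For $v\in\mathbb S$, let $\sigma_v(P)$ be the lexicographically largest maximizer of $\langle\cdot,v\rangle$ on $P$. This extreme point is Borel in $v$ and respects mixtures. Each Borel probability measure $\lambda$ on $\mathbb S$ therefore gives a fixed linear aggregation
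$$\rho^{\lambda}(P,f)=\langle\sigma_\lambda(P),f\rangle,\qquad \sigma_\lambda(P)=\int\sigma_v(P)\,\lambda(dv).$$

Singh et al. (2025) attach weights to the extreme points of a report, and leave open how the weights are matched between different reports. Definition 3.2 is our formalization: it allows every matching that respects mixtures. For two outcomes, the $\rho^\lambda$ are the weighted averages of interval endpoints used in their simulation.

### 3.2 Regret and Margin

**Definition 3.3.** A *randomized tailored rule* $s$ consists of a probability space $(\Omega,\theta)$ and, for each $\omega\in\Omega$, an aggregation $\rho_\omega$, an action set $\mathcal A_\omega$ and a bounded utility $u_\omega:\mathcal A_\omega\to\mathbb R^n$. The report $Q$ is paid
$$s_\omega(Q)=u_\omega(a^*_{Q,\omega}),\qquad a^*_{Q,\omega}\in\arg\max_{a\in\mathcal A_\omega}\rho_\omega(Q,u_\omega(a)),$$
where the maximum is required to exist. The *regret* of reporting $Q$ under the belief $P$ is $R(P,Q)=\mathbb E_\theta R_\omega(P,Q)$, where
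$$R_\omega(P,Q)=\rho_\omega(P,s_\omega(P))-\rho_\omega(P,s_\omega(Q))\ge0$$
is assumed measurable in $\omega$. The rule has *unit budget* if all payments under $\omega$ lie in an interval of length $b_\omega$, with $\mathbb E_\theta b_\omega\le1$.

The business share and fee of Singh et al. are absorbed into $u_\omega$. We allow the whole decision problem to be random, which makes our upper bounds stronger.

**Definition 3.4.** The rule $s$ is *strictly proper* if $R(P,Q)>0$ whenever $P\ne Q$. Its *margin* is
$$\mu_s(\varepsilon)=\inf\{R(P,Q):P,Q\in\mathcal K,\ d_H(P,Q)\ge\varepsilon\}.$$

A rule whose margin is positive for all small $\varepsilon$ is strictly proper. We denote the rates of Table 1 by
$$\psi_n(\varepsilon)=\begin{cases}\varepsilon^2&n\le3,\\ \varepsilon^2/\log(1/\varepsilon)&n=4,\\ \varepsilon^{n/2}&n\ge5,\end{cases}\qquad \psi^{\rm lin}_n(\varepsilon)=\begin{cases}\psi_n(\varepsilon)&n\le4,\\ \varepsilon^{n-2}&n\ge5.\end{cases}$$

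## 4 IP Scoring Rules with a Guaranteed Margin

In this section the actions are precise forecasts $q\in\Delta$, and the DM's utility is a precise scoring rule $S$. The resulting rules have unit budget.

### 4.1 Fixed Linear Aggregations

If $S$ is strictly proper, the optimal action under $\rho^\lambda$ is $\sigma_\lambda(Q)$. Our first result recovers the theorem of Singh et al. for all credal sets, with a weaker condition on the support.

**Proposition 4.1.** *Let $S$ be strictly proper, and let $\theta$ be a Borel distribution over the measures $\lambda$, which carry the weak topology. The rule $s_\lambda(Q)=S(\sigma_\lambda(Q))$ is strictly proper if the support of $\theta$ contains every point mass $\delta_v$, $v\in\mathbb S$. If $\theta$ is concentrated on point masses, this condition is also necessary.*

Thus the DM need only score one extreme point, chosen by a random direction. A uniform direction gives a quantitative guarantee.

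**Theorem 4.2.** *Let $S$ be $\kappa$-strongly proper and let $v$ be uniform on $\mathbb S$. The rule $s_v(Q)=S(\sigma_v(Q))$, with aggregations $\rho^{\delta_v}$, satisfies $\mu_s(\varepsilon)\ge c\,\psi_n^{\rm lin}(\varepsilon)$ for all $0<\varepsilon\le\varepsilon_0$.*

For intuition, compare a flat disc with a cone of height $\varepsilon$ over it. Their selected extreme points differ only for directions within angle $O(\varepsilon)$ of the axis. Such directions have probability $O(\varepsilon^{n-2})$. A better rule should detect that an entire face has moved.

### 4.2 Tilted Min-Max Aggregations

For $y\in H$, define the *tilted min-max aggregation*
$$\rho_y(P,f)=\min_{p\in P}\langle p,f-y\rangle+h_P(y).$$
It is Pareto efficient, normalized and mixture-linear. It measures what $f$ adds to the worst-case value of an agent who already holds the position $-y$. Its optimal action is given by the following version of the saddle-point argument of Grünwald and Dawid (2004).

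**Lemma 4.3.** *Let $S$ be continuous and $\kappa$-strongly proper. For $P\in\mathcal K$ and $y\in H$, the function $p\mapsto\langle y,p\rangle-G(p)$ has a unique maximizer $\pi_P(y)$ on $P$. The map $\pi_P$ is $1/\kappa$-Lipschitz, and for every $q\in\Delta$,*
$$\rho_y\big(P,S(\pi_P(y))\big)-\rho_y\big(P,S(q)\big)\ge\tfrac\kappa2|\pi_P(y)-q|^2.$$

For the Brier score, $\pi_P(y)$ is the point of $P$ nearest to $\bar p+y$. Let $Y=(\sqrt n+3)\mathbb B$.

**Theorem 4.4.** *Let $S$ be continuous and $\kappa$-strongly proper, and let $y$ be uniform on $Y$. Each of the following is a randomized tailored rule with unit budget:*

1. *the payment $S(\pi_Q(y))$, with the aggregation $\rho_y$;*
2. *the payment $(S(\pi_Q(y))-y)/(2\sqrt n+7)$, with ordinary min-max aggregation for every $y$.*

*Both rules are strictly proper, and both satisfy*
$$\mu_s(\varepsilon)\ge c\,\psi_n(\varepsilon)\qquad\text{for all }0<\varepsilon\le\varepsilon_0.$$

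Neither rule depends on $\varepsilon$. The first keeps the DM's utility fixed and randomizes only the aggregation, as in Singh et al. The second asks a min-max forecaster to keep the same aggregation throughout, and adds a random side bet. With the Brier score, either payment is computed by one Euclidean projection.

## 5 Optimal IP Scores

Our main theorem shows that no choice of utilities, action sets or randomization improves these rates.

**Theorem 5.1.** *For every $n\ge2$ there are $C,\varepsilon_0>0$ such that every randomized tailored rule $s$ with unit budget has the following properties for $0<\varepsilon\le\varepsilon_0$.*

1. *If its aggregations are mixture-linear, then $\mu_s(\varepsilon)\le C\,\psi_n(\varepsilon)$.*
2. *If its aggregations are fixed linear, then $\mu_s(\varepsilon)\le C\,\psi^{\rm lin}_n(\varepsilon)$.*

*Consequently, the rules of Theorems 4.4 and 4.2 are optimal in their respective classes up to constant factors, and every entry of Table 1 is sharp.*

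The constants do not depend on the rule, so the bounds hold even when the rule is designed for a single $\varepsilon$. For $n\ge5$, the margin in Theorem 4.4 exceeds that of every fixed linear rule by a factor of at least $c\,\varepsilon^{-(n-4)/2}$. With ten outcomes, for example, making every $\varepsilon$-error cost one unit takes a budget of order $\varepsilon^{-5}$, whereas fixed linear aggregations need order $\varepsilon^{-8}$.

The proof has two main steps. First, we bound the average curvature of the truthful value under changes of *shape* by its curvature under *translations*, which the budget controls (Lemma A.3). Second, we show that the factor in this comparison is governed by first derivatives of the perturbations (Lemmas A.2, A.4 and A.5). This step uses only the axioms of Section 3.1. We then apply both steps to suitable families of credal sets.

Some consistency between the aggregations of different credal sets is necessary for such a theorem.

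**Proposition 5.2.** *Every randomized tailored rule with unit budget satisfies $\mu_s(\varepsilon)\le n^{3/2}\varepsilon^2$ for $0<\varepsilon\le1/n$. If mixture-linearity is not required, there is such a rule with $\mu_s(\varepsilon)\ge\varepsilon^2/10$.*

The latter rule tosses an independent coin for every credal set. It asks forecasters with almost identical beliefs to value the same payment in unrelated ways, and we include it only to delimit Theorem 5.1.

## 6 Related Work

The closest work is Singh et al. (2025). The protocol, the randomized tailored rules and the use of random dictatorships for strict properness are theirs. Fröhlich and Williamson (2024) study tailored scores under min-max aggregation, and show that any two distinct credal sets are separated by some loss function. This anticipates the qualitative content of Theorem 4.4(2). Schervish et al. (2025) compare decision criteria for eliciting sets of distributions, and Bailie and Derr (2025) ask which properties of a credal set a single min-max problem can elicit. In economics, Bose and Daripa (2016) give a truthful mechanism for $\alpha$-maxmin agents, and Abdellaoui et al. (2026) elicit probability intervals of events. We know of no earlier sharp rates for the incentive to report a full credal set.

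Paying according to a randomly drawn decision problem is a classical device; see Chambers and Lambert (2021) for a general treatment. Hartline et al. (2020) optimize the incentives of bounded scores for precise beliefs. Our tilted aggregations have the variational form of Maccheroni et al. (2006), with a linear penalty. Selections that respect Minkowski addition are studied by Živaljević (1989), and the Steiner point, which is one of them, plays a central role in Gajdos et al. (2008).

Several proof ideas come from geometry and analysis. Vitale (1985) compares Hausdorff distance with integral distances between support functions. Chazal et al. (2007) bound integral distances between projection maps in terms of Hausdorff distance, which is the direction opposite to ours. Lemma A.1 is an elementary interpolation estimate, and its logarithm is the one found in the inequality of Brezis and Gallouet (1980). Perturbing a ball on many disjoint caps is the standard way to bound the metric entropy of convex sets from below (Dudley, 1974; Bronshtein, 1976), and averaging over a cube of perturbations follows Assouad (1983).

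## 7 Discussion

For at most three outcomes, credal sets can be elicited with the same quadratic incentives as precise forecasts. Under mixture-linear aggregation, a logarithmic loss is unavoidable at four outcomes, and a polynomial loss from five onward. In the polynomial range the choice of aggregation changes the exponent, and min-max already achieves the best one.

Three limits on scope should be noted. Our constants depend on $n$, and we have not optimized them. The upper bounds concern tailored rules, which are proper for every draw of $\omega$; rules that are proper only on average are not covered. Finally, as in Singh et al., the forecaster aggregates for each draw and then averages over draws. A forecaster who averages first faces a deterministic rule, and our guarantees do not apply.

# Appendix

## A Supporting Lemmas

### A.1 From a gap on a segment to a gap on average

**Lemma A.1.** *Let $g:H\to\mathbb R$, $v\in\mathbb S$, and $y_0\in H$ with $|y_0|\le\sqrt n$. Suppose that*
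$$g(y_0+(\tau+1)v)-g(y_0+\tau v)\ge\varepsilon\qquad\text{for all }\tau\in[0,1].$$
*There are $c,\varepsilon_0>0$, depending only on $n$ and $L$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) If $g$ is $L$-Lipschitz, then $\int_Y|\nabla g|^2\ge c\,\psi_n^{\rm lin}(\varepsilon)$.*

*(b) If $g$ has an $L$-Lipschitz gradient, then $\int_Y|\nabla g|^2\ge c\,\psi_n(\varepsilon)$.*

*Proof.* Write $I=\int_Y|\nabla g|^2$. If $n=2$, Cauchy–Schwarz on the segment from $y_0$ to $y_0+v$ gives $I\ge\varepsilon^2$.

Let $n\ge3$. For $w$ in the unit ball $B'$ of the $m$-dimensional space $H\cap v^\perp$, put
$$D(w)=\int_0^1\big[g(y_0+(\tau+1)v+w)-g(y_0+\tau v+w)\big]\,d\tau .$$
Then $D(0)\ge\varepsilon$. For almost every $w$, both $|D(w)|$ and $|\nabla D(w)|$ are at most $\int_0^2|\nabla g(y_0+\tau v+w)|\,d\tau$. All these points lie in $Y$, so $\int_{B'}(D^2+|\nabla D|^2)\le4I$.

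Let $\bar D(t)$ be the mean of $D$ over $|w|=t$. It is Lipschitz, and Jensen's inequality in polar coordinates gives
$$\int_0^1\big(\bar D(t)^2+\bar D'(t)^2\big)\,t^{m-1}dt\le CI.$$
In particular, $|\bar D(t_1)|\le C\sqrt I$ for some $t_1\in[\frac12,1]$.

In case (a), $\bar D(t)\ge\varepsilon-2Lt$, and we set $t_0=\varepsilon/(4L)$. In case (b), $\nabla D$ is $2L$-Lipschitz and the linear Taylor term has spherical mean zero. Hence $\bar D(t)\ge\varepsilon-Lt^2$, and we set $t_0=\sqrt{\varepsilon/(2L)}$. In both cases $t_0\le\frac12$ for small $\varepsilon$, and
$$\frac\varepsilon2\le\bar D(t_0)\le|\bar D(t_1)|+\int_{t_0}^1|\bar D'|\le C\sqrt I\left(1+\Big(\int_{t_0}^1t^{1-m}dt\Big)^{1/2}\right).$$
The last integral is at most $1$ for $m=1$, equals $\log(1/t_0)$ for $m=2$, and is at most $t_0^{2-m}$ for $m\ge3$. Substituting the two values of $t_0$ proves both claims. ∎

### A.2 Linearizing an aggregation

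Let $\mathcal D$ be the vector space of functions $h_K-h_{K'}$ on $H$, where $K,K'\subset H$ are nonempty, compact and convex. A *linear selection* is a linear map $\sigma:\mathcal D\to H$ such that $\sigma(h_K)\in K$ for every such $K$.

**Lemma A.2.** *Let $\rho$ be a mixture-linear aggregation. There are linear functionals $L_f:\mathcal D\to\mathbb R$ such that*
$$\rho(\bar p+K,f)=\langle\bar p,f\rangle+L_f(h_K)\quad\text{whenever }\bar p+K\in\mathcal K,$$
*and $L_f(h_{\{t\}})=\langle t,f\rangle$ for $t\in H$. For any $\phi_1,\dots,\phi_N\in\mathcal D$,*
$$\frac1N\sum_i\big(L_f\phi_i-L_g\phi_i\big)^2\le A\,|\Pi(f-g)|^2\qquad\text{for all }f,g\in\mathbb R^n,\tag{2}$$
*where $A=\sup_\sigma\frac1N\sum_i|\sigma(\phi_i)|^2$ and the supremum is over linear selections.*

*If $\rho$ is fixed linear, there is a linear selection $\sigma^\rho$, depending only on $\rho$, such that (2) holds with $A=\frac1N\sum_i|\sigma^\rho(\phi_i)|^2$.*

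*Proof.* For compact convex $K\subset H$, choose $a>0$ with $\bar p+aK\subset\Delta$, and set
$$L_f(h_K)=a^{-1}\big(\rho(\bar p+aK,f)-\langle\bar p,f\rangle\big).$$
Mixing with $\{\bar p\}$ shows that this is independent of $a$, and hence positively homogeneous in $K$. It is additive because
$$\bar p+a(K+K')=\tfrac12(\bar p+2aK)+\tfrac12(\bar p+2aK').$$
It therefore extends linearly to $\mathcal D$. The formula for singletons follows from (1), which also gives
$$L_f(h_K)-L_g(h_K)\le h_K(\Pi(f-g)).\tag{3}$$
So $L_f=L_{\Pi f}$, and $f\mapsto L_f\phi$ is Lipschitz for each $\phi\in\mathcal D$. It suffices to prove (2) for $f,g\in H$.

Let $\zeta$ be a standard Gaussian vector in $H$, and put $L^\eta_f\phi=\mathbb E\,L_{f+\eta\zeta}\phi$. This is smooth in $f$ and tends to $L_f\phi$ as $\eta\downarrow0$. The map $\sigma^\eta_f(\phi)=\nabla_fL_f^\eta\phi$ is linear in $\phi$. By (3), $\langle\sigma_f^\eta(h_K),e\rangle\le h_K(e)$ for all $e\in H$, which means $\sigma_f^\eta(h_K)\in K$. Thus $\sigma_f^\eta$ is a linear selection. By Cauchy–Schwarz,
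$$\big(L_f^\eta\phi_i-L_g^\eta\phi_i\big)^2\le|f-g|^2\int_0^1\big|\sigma^\eta_{g+a(f-g)}(\phi_i)\big|^2da.$$
Averaging over $i$ and letting $\eta\downarrow0$ gives (2).

If $\rho$ is linear in $f$, then $L_f\phi=\langle\sigma^\rho(\phi),f\rangle$ for a linear map $\sigma^\rho:\mathcal D\to H$. It is a linear selection by (3), and Cauchy–Schwarz gives the last claim. ∎

### A.3 Averaging the regret over a cube

Fix orthonormal coordinates on $H$, and put $r=1/(n(1+\sqrt d))$. Then $\bar p+t+r\mathbb B\subset\Delta$ for all $t\in[-r,r]^d$.

We call $(h;\phi_1,\dots,\phi_N)$, with entries in $\mathcal D$, a *cube* if for every $z\in[-1,1]^N$ the function $h+\sum_iz_i\phi_i$ is the support function of a set $K_z\subset r\mathbb B$. Write $P(z,t)=\bar p+t+K_z$. Let $P_i^+,P_i^0,P_i^-$ be the sets obtained from $P(z,t)$ by replacing $z_i$ with $1,0,-1$. Then
$$d_H(P_i^\pm,P_i^0)=\max_{\mathbb S}|\phi_i|.\tag{4}$$

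**Lemma A.3.** *Fix a cube and one draw $\omega$ of a randomized tailored rule. Suppose that $\rho_\omega$ is mixture-linear and satisfies (2) with constant $A$. Then*
$$J_\omega(i,z,t)=R_\omega(P_i^+,P_i^0)+R_\omega(P_i^-,P_i^0)$$
*is continuous in $(z,t)$. For independent uniform $i\in\{1,\dots,N\}$, $z\in[-1,1]^N$ and $t\in[-r,r]^d$,*
$$\mathbb E_{i,z,t}\,J_\omega\le CAb_\omega,$$
*where $C$ depends only on $n$.*

*Proof.* Let $F=\{s_\omega(Q):Q\in\mathcal K\}$. For $f\in F$, the function
$$\ell_f(z,t)=\rho_\omega(P(z,t),f)=\langle\bar p+t,f\rangle+L_fh+\sum_iz_iL_f\phi_i$$
is affine. Since $R_\omega\ge0$, the value of truthful reporting is $W=\max_{f\in F}\ell_f$. Write
$$\delta_i^2W=W|_{z_i=1}+W|_{z_i=-1}-2W|_{z_i=0}.$$
Because $\ell_{s_\omega(P_i^0)}$ is affine, $J_\omega=\delta_i^2W$.

The set $F$ is bounded, and $|\ell_f-\ell_g|\le\|f-g\|_\infty$ by (1). Hence $W$ is a uniform limit of smooth convex functions of the form
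$$U=\gamma^{-1}\log\sum_{f\in F_0}e^{\gamma\ell_f},\qquad F_0\subset F\text{ finite},\ \gamma>0.$$
This proves continuity. It remains to bound $\mathbb E\,\delta_i^2U$ independently of $F_0$ and $\gamma$.

At a given $(z,t)$, draw $f$ and $g$ independently from $F_0$, each with probabilities proportional to $e^{\gamma\ell_\cdot}$. Differentiating twice gives
$$\partial_{z_i}^2U=\frac\gamma2\,\mathbb E_{f,g}(L_f\phi_i-L_g\phi_i)^2,\qquad\sum_{j=1}^d\partial_{t_j}^2U=\frac\gamma2\,\mathbb E_{f,g}|\Pi(f-g)|^2 .$$
By (2), therefore,
$$\frac1N\sum_i\partial_{z_i}^2U\le A\sum_j\partial_{t_j}^2U.$$

Next, $|\partial_{t_j}U|\le\max_{f\in F_0}|\Pi f|\le\sqrt n\,b_\omega$. Integrating in $t_j$ gives $\mathbb E_t\,\partial_{t_j}^2U\le\sqrt n\,b_\omega/r$. Finally, since $\partial^2_{z_i}U\ge0$,
$$\delta_i^2U=\int_{-1}^1(1-|z_i|)\,\partial_{z_i}^2U\,dz_i\le2\,\mathbb E_{z_i}\partial_{z_i}^2U.$$
Together these estimates give $\mathbb E\,\delta_i^2U\le 2Ad\sqrt n\,b_\omega/r$. ∎

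### A.4 A Fourier bound for linear selections

In A.4 and A.5 we assume $n\ge4$, so that $m\ge2$. For a positively $1$-homogeneous function $\phi$ that is smooth on $H\setminus\{0\}$, put
$$\|\phi\|=\max_{\mathbb S}\big(|\phi|+\|\nabla^2\phi\|_{\rm op}\big).$$
The Hessian of such a function at $v$ annihilates $v$. At a unit vector $v$, the Hessian of $|\cdot|$ is the projection onto $v^\perp$. A continuous function on $H$ that is locally convex away from $0$ is convex, since segments through $0$ are limits of segments avoiding it. Consequently,
$$\|\phi\|\le\eta\ \Longrightarrow\ \eta|\cdot|+\phi\text{ is the support function of a subset of }2\eta\mathbb B.\tag{5}$$
In particular, $\phi\in\mathcal D$, and $|\sigma(\phi)|\le3\|\phi\|$ for every linear selection $\sigma$. The next lemma saves one derivative in this bound.

Write points of $H$ as $(\xi,\tau)\in\mathbb R^m\times\mathbb R$. Fix a smooth function $\chi$ with compact support in $(-\pi,\pi)^m$ that equals $1$ on $[-2,2]^m$. For smooth $T$ on $\mathbb R^m$, define
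$$T^\sharp(\xi,\tau)=\tau\,\chi(\xi/\tau)\,T(\xi/\tau)\quad(\tau>0),\qquad T^\sharp(\xi,\tau)=0\quad(\tau\le0).$$
This function is $1$-homogeneous and smooth away from $0$, and $\|T^\sharp\|\le C\|T\|_{C^2}$. Let $E_k(\xi)=e^{\mathrm ik\cdot\xi}$, and extend linear selections complex-linearly.

**Lemma A.4.** *Every linear selection satisfies $|\sigma(E_k^\sharp)|\le C(1+|k|)$ for all $k\in\mathbb Z^m$.*

*Proof.* Let $\phi$ be the real or imaginary part of $E_k^\sharp$. It is supported in the cone over the compact set
$$\Gamma=\{(\xi,\tau)\in\mathbb S:\|\xi\|_\infty\le\pi\tau\}.$$
On $\Gamma$ we have $\tau\ge\tau_0:=(1+m\pi^2)^{-1/2}$.

*Step 1: directions of slow variation.* Since $m\ge2$, there is a unit vector $e_0=(e_0',0)$ with $k\cdot e_0'=0$. For $w\in\mathbb B$, put
$$e=e_0+\delta w,\qquad\delta=\frac{\tau_0}{2(1+|k|)}.$$
For $v\in\Gamma$ we have $\operatorname{dist}(e_0,\mathbb Rv)\ge\tau_0$, so $\operatorname{dist}(e,\mathbb Rv)\ge\tau_0/2$. In particular, $\phi(\pm e)=0$.

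The phase $k\cdot\xi/\tau$ is constant in the direction $e_0$. Hence, on $\Gamma$,
$$|\partial_{e_0}^2\phi|\le C,\qquad|\partial_{e_0}\partial_w\phi|\le C(1+|k|),\qquad|\partial_w^2\phi|\le C(1+|k|)^2.$$
It follows that $|\partial_e^2\phi|\le C_0$ on $\Gamma$, with $C_0>0$ depending only on $n$. Set $\eta=8C_0/\tau_0^2$. Since $\partial_e^2|v|=\operatorname{dist}(e,\mathbb Rv)^2$ at unit vectors $v$,
$$\partial_e^2(\eta|\cdot|+\phi)\ge C_0>0\quad\text{on }\Gamma.\tag{6}$$

*Step 2: two sets of bounded width in the direction $e$.* Let $N_e(v)=\operatorname{dist}(v,\mathbb Re)$. This seminorm is smooth near $\Gamma$. Its Hessian at $v\in\Gamma$ is positive semidefinite, with kernel $\operatorname{span}\{e,v\}$.

Consider the compact set of pairs $(v,u)$ with $v\in\Gamma$, $u\in\mathbb S$ and $u\perp v$. If $\nabla^2N_e(v)[u,u]=0$, then $u=\alpha e+\alpha'v$ with $\alpha\neq0$. At such a pair, (6) gives
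$$\nabla^2(\eta|\cdot|+\phi)(v)[u,u]\ge\alpha^2C_0>0.$$
By compactness, for large enough $\Lambda$ the Hessian of $\eta|\cdot|+\phi+\Lambda N_e$ is positive semidefinite on $\Gamma$. Outside the support of $\phi$, this function is locally convex as well. Thus both
$$h=\eta|\cdot|+\Lambda N_e\qquad\text{and}\qquad h+\phi$$
are support functions. Both take the value $\eta|e|$ at $e$ and at $-e$, however large $\Lambda$ is.

*Step 3: conclusion.* The selection property bounds both $|\langle\sigma(h),e\rangle|$ and $|\langle\sigma(h+\phi),e\rangle|$ by $\eta|e|\le2\eta$. Therefore
$$|\langle\sigma(\phi),e_0+\delta w\rangle|\le4\eta\qquad\text{for every }w\in\mathbb B.$$
Subtracting the case $w=0$ gives $|\sigma(\phi)|\le8\eta/\delta\le C(1+|k|)$. ∎

### A.5 Two families of perturbations

For an integer $M\ge1$, let $X_M=\frac{2\pi}M\mathbb Z^m\cap[-1,1]^m$. Write $T_x=T(\cdot-x)$. We use two $2\pi$-periodic real functions, each with $T(0)=1$.

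- The *bump* is the $2\pi$-periodization of $\beta(M\,\cdot)$. Here $\beta$ is a fixed smooth function with compact support in the open unit ball, $0\le\beta\le1$ and $\beta(0)=1$. For $x\in X_M$, we have $\chi T_x=\beta(M(\cdot-x))$, and these functions have disjoint supports.
- The *logarithmic peak* is defined for $m=2$ and $M=2K+1\geq3$ by
$$T=\frac1Z\sum_{\|k\|_\infty\le K}\frac{E_k}{(1+|k|)^2},\qquad Z=\sum_{\|k\|_\infty\le K}\frac1{(1+|k|)^2}.$$
 It satisfies $\|T\|_{C^2}\le CM^2$. The shell $\|k\|_\infty=j\geq1$ has $8j$ points, so $Z\ge c\log M$.

**Lemma A.5.** *For every linear selection $\sigma$,*
$$\frac1{|X_M|}\sum_{x\in X_M}|\sigma(T_x^\sharp)|^2\le\begin{cases}CM^{2-m}&\text{for the bump},\\ C/\log M&\text{for the logarithmic peak}.\end{cases}$$

*Proof.* The Fourier series $T=\sum_ka_kE_k$ converges in $C^2$. By the continuity bound following (5),
$$\sigma(T_x^\sharp)=\sum_ka_ke^{-\mathrm ik\cdot x}\sigma(E_k^\sharp).$$
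The set $X_M$ consists of at least $(M/2\pi)^m$ distinct points of the grid $\frac{2\pi}M\mathbb Z^m$ modulo $2\pi$. So the average over $X_M$ is at most $(2\pi)^m$ times the average over that grid. The discrete Parseval identity and Lemma A.4 then bound it by
$$C\sum_{j\in(\mathbb Z/M\mathbb Z)^m}\Big(\sum_{k\equiv j\ ({\rm mod}\ M)}|a_k|(1+|k|)\Big)^2.\tag{7}$$

For the bump, $a_k=(2\pi M)^{-m}\hat\beta(k/M)$, where $\hat\beta$ decays faster than every power. Each inner sum is thus at most
$$CM^{1-m}\sum_{l\in\mathbb Z^m}\big(1+|j/M+l|\big)\,\big|\hat\beta(j/M+l)\big|\le CM^{1-m}.$$
There are $M^m$ residue classes, so (7) is at most $CM^{2-m}$.

For the peak, each residue class contains exactly one nonzero coefficient. Hence (7) equals $CZ^{-2}\sum_{\|k\|_\infty\le K}(1+|k|)^{-2}=C/Z$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Under $\rho^\lambda$, the regret is $\langle p,S(p)-S(q)\rangle$ with $p=\sigma_\lambda(P)$ and $q=\sigma_\lambda(Q)$. It is positive exactly when these two points differ.

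*Sufficiency.* Let $P\ne Q$. On $H$, the Lipschitz function $h_P-h_Q$ is not constant, so its gradient is nonzero on a set of positive measure. By homogeneity, there is a $v\in\mathbb S$ at which $h_P$ and $h_Q$ are both differentiable, with different gradients.

The maximizers in direction $v$ are then unique. By compactness, $u\mapsto\sigma_u(P)-\sigma_u(Q)$ is continuous at $v$. It is also bounded, and nonzero at $v$. Hence $\sigma_\lambda(P)\ne\sigma_\lambda(Q)$ throughout a weak neighbourhood of $\delta_v$. This neighbourhood has positive $\theta$-measure, so $R(P,Q)>0$.

*Necessity.* Suppose that $\theta$ is concentrated on point masses and that $\delta_v$ is outside its support. Then, for some $\eta\in(0,1)$, the drawn direction $u$ satisfies $\langle u,v\rangle\le1-\eta$ almost surely. Take
$$P=\bar p+r\mathbb B,\qquad Q=\{p\in P:\langle p-\bar p,v\rangle\le r(1-\eta)\}.$$
These sets differ, but $\sigma_u(P)=\sigma_u(Q)=\bar p+ru$ almost surely. So $R(P,Q)=0$. ∎

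### B.2 Proof of Theorem 4.2

Let $d_H(P,Q)\ge\varepsilon$, and let $g=h_P-h_Q$ on $H$. This function is $2$-Lipschitz, and $\nabla g(y)=\sigma_{y/|y|}(P)-\sigma_{y/|y|}(Q)$ almost everywhere. Strong properness gives
$$R(P,Q)\ge\frac\kappa2\,\mathbb E_v|\sigma_v(P)-\sigma_v(Q)|^2=\frac{\kappa}{2\operatorname{vol}Y}\int_Y|\nabla g|^2 .$$
After replacing $g$ by $-g$ if necessary, there is a $v\in\mathbb S$ with $g(v)\ge\varepsilon$. By homogeneity, the hypothesis of Lemma A.1 holds with $y_0=0$. Part (a) completes the proof. ∎

### B.3 Proof of Lemma 4.3

A maximizer exists because $G$ is continuous. Properness gives the subgradient inequality $G(p)\ge G(q)+\langle p-q,S(q)\rangle$. We claim that $p^*\in P$ is a maximizer if and only if
$$\langle p-p^*,S(p^*)-y\rangle\ge0\qquad\text{for all }p\in P.\tag{8}$$
Sufficiency follows from the subgradient inequality at $p^*$. For necessity, put $p_a=p^*+a(p-p^*)$ with $0<a\le1$. The subgradient inequality at $p_a$ gives
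$$0\le G(p_a)-G(p^*)-a\langle y,p-p^*\rangle\le a\,\langle p-p^*,S(p_a)-y\rangle.$$
Divide by $a$ and let $a\downarrow0$, using the continuity of $S$.

Now let $p$ and $p'$ be maximizers for $y$ and $y'$. Adding their inequalities (8) gives
$$\langle p-p',y-y'\rangle\ge\langle p-p',S(p)-S(p')\rangle\ge\kappa|p-p'|^2.$$
This proves uniqueness and the Lipschitz bound.

Finally, let $p^*=\pi_P(y)$. By (8),
$$\rho_y(P,S(p^*))=\langle p^*,S(p^*)-y\rangle+h_P(y).$$
For any $q\in\Delta$, the definition of $\rho_y$ gives $\rho_y(P,S(q))\le\langle p^*,S(q)-y\rangle+h_P(y)$. Subtract and apply strong properness. ∎

### B.4 Proof of Theorem 4.4

**Part 1.** By Lemma 4.3, $\pi_Q(y)$ is the optimal action for the report $Q$. The rule is therefore tailored, and its payments lie in $[0,1]$.

On $H$, define $F_P(y)=\max_{p\in P}(\langle y,p\rangle-G(p))$. This convex function has the continuous subgradient selection $\pi_P(y)-\bar p$, so it is continuously differentiable with that gradient. Hence $g=F_P-F_Q$ has the $2/\kappa$-Lipschitz gradient $\pi_P-\pi_Q$. Lemma 4.3 gives
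$$R(P,Q)\ge\frac\kappa{2\operatorname{vol}Y}\int_Y|\nabla g|^2.$$

Let $d_H(P,Q)\ge\varepsilon$. The integral is symmetric in $P$ and $Q$, so we may assume that $h_P(v)-h_Q(v)\ge\varepsilon$ for some $v\in\mathbb S$. Choose $p^*\in P$ with $\langle p^*,v\rangle=h_P(v)$, and put $y_0=\Pi S(p^*)$. Then $|y_0|\le\sqrt n$. For $\tau\ge0$ and $p\in P$,
$$\langle p-p^*,S(p^*)-y_0-\tau v\rangle=-\tau\langle p-p^*,v\rangle\ge0.$$
By (8), $\pi_P(y_0+\tau v)=p^*$. It follows that
$$\partial_vg(y_0+\tau v)=\langle p^*-\pi_Q(y_0+\tau v),v\rangle\ge h_P(v)-h_Q(v)\ge\varepsilon\qquad(\tau\ge0).$$
Lemma A.1(b) now yields $R(P,Q)\ge c\,\psi_n(\varepsilon)$.

**Part 2.** Put $b=2\sqrt n+7$ and $u_y(q)=(S(q)-y)/b$. Since $|y|\le\sqrt n+3$, all payments lie in one interval of length $1$. Moreover,
$$\min_{p\in P}\langle p,u_y(q)\rangle=\big(\rho_y(P,S(q))-h_P(y)\big)/b.$$
So the optimal actions are those of Part 1, and each regret is divided by $b$. ∎

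## C Proofs for Section 5

### C.1 Proof of Proposition 5.2

**Upper bound.** Fix $e\in\mathbb S$ and put $N=\lfloor1/(n\varepsilon)\rfloor\ge1/(2n\varepsilon)$. The points $p_j=\bar p+j\varepsilon e$, for $0\le j\le N$, lie in $\Delta$. Identify them with singletons. By (1),
$$\sum_{j<N}\big(R_\omega(p_j,p_{j+1})+R_\omega(p_{j+1},p_j)\big)=\varepsilon\,\langle e,s_\omega(p_N)-s_\omega(p_0)\rangle\le\varepsilon\sqrt n\,b_\omega.$$
Taking expectations gives $2N\mu_s(\varepsilon)\le\varepsilon\sqrt n$, and so $\mu_s(\varepsilon)\le n^{3/2}\varepsilon^2$.

**Lower bound.** For each $P\in\mathcal K$, choose two points realizing its diameter $D_P$, and let $c_P\in P$ be their midpoint. On the product space $\{0,1\}^{\mathcal K}$ of independent fair coins, let $X_P$ be the endpoint chosen by the coin indexed by $P$.

Use the aggregation $\rho_\omega(P,f)=\langle X_P,f\rangle$ and the Brier utility. For $P\ne Q$, independence gives
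$$R(P,Q)=\tfrac12\mathbb E|X_P-X_Q|^2=\tfrac12\big(|c_P-c_Q|^2+\tfrac14D_P^2+\tfrac14D_Q^2\big).$$
Also, $d_H(P,Q)\le|c_P-c_Q|+\max(D_P,D_Q)$. The inequality $(a+D)^2\le5(a^2+D^2/4)$ now gives $R(P,Q)\ge d_H(P,Q)^2/10$. ∎

### C.2 Proof of Theorem 5.1

For $n\le3$, both parts follow from Proposition 5.2. Let $n\ge4$. With $T$ one of the functions of A.5, define
$$\phi_x=\sqrt d\,\varepsilon\,T_x^\sharp,\qquad x\in X_M.$$
Since $T_x^\sharp(x,1)=1$ and $|(x,1)|\le\sqrt d$, we have $\max_{\mathbb S}|\phi_x|\ge\varepsilon$. By (4), any cube built from these perturbations satisfies $\mathbb E_\theta J_\omega(i,z,t)\ge2\mu_s(\varepsilon)$ for all $(i,z,t)$.

The function $J_\omega$ is nonnegative, measurable in $\omega$ and continuous in $(z,t)$. It is therefore jointly measurable, and Tonelli's theorem gives
$$2\mu_s(\varepsilon)\le\mathbb E_\theta\,\mathbb E_{i,z,t}\,J_\omega.\tag{9}$$
In each case below, we first fix a small constant $c_1>0$, and then take $\varepsilon_0$ small enough that the integer parts are at least $1$.

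**Part 1 for $n\ge5$.** Use the bump with $M=\lfloor c_1\varepsilon^{-1/2}\rfloor$. The supports are disjoint, so for all $z\in[-1,1]^{X_M}$,
$$\Big\|\sum_xz_x\phi_x\Big\|\le C\varepsilon M^2\le r/2.$$
By (5), $\big(\frac r2|\cdot|;(\phi_x)_{x\in X_M}\big)$ is a cube. By Lemmas A.2 and A.5, every $\rho_\omega$ satisfies (2) with $A=C\varepsilon^2M^{2-m}$. Lemma A.3, (9) and the budget give
$$\mu_s(\varepsilon)\le C\varepsilon^2M^{2-m}\le C\varepsilon^{2+(m-2)/2}=C\varepsilon^{n/2}.$$

**Parts 1 and 2 for $n=4$.** Use the logarithmic peak with $M=2\lfloor c_1\varepsilon^{-1/4}\rfloor+1$. Since $|X_M|\le M^2$,
$$\Big\|\sum_xz_x\phi_x\Big\|\le C\varepsilon M^4\le r/2.$$
So the same construction is a cube. Lemmas A.2 and A.5 now give (2) with $A=C\varepsilon^2/\log M$. Lemma A.3 and (9) yield
$$\mu_s(\varepsilon)\le C\varepsilon^2/\log(1/\varepsilon).$$

**Part 2 for $n\ge5$.** A fixed linear aggregation is governed by a single linear selection. This lets us place each bump on its own base set, and so make the bumps narrower.

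Use the bump with $M=\lfloor c_1/\varepsilon\rfloor$. Put $\eta=r/(2(2+\sqrt m))$ and
$$h_x(\xi,\tau)=\eta\sqrt{|\xi-\tau x|^2+\tau^2/M^2},\qquad x\in X_M.$$
This is a support function, and it is at most $r/2$ on $\mathbb S$.

We check that $(h_x;\phi_x)$ is a cube with $N=1$. On the hyperplane $\tau=1$, the function $\phi_x$ is supported in $|\xi-x|\le1/M$. On that ball,
$$\nabla_\xi^2h_x\succeq2^{-3/2}\eta M\,I,\qquad\|\nabla_\xi^2\phi_x\|_{\rm op}\le C\varepsilon M^2\le Cc_1M.$$
For small $c_1$ and $|z|\le1$, the function $h_x+z\phi_x$ is therefore convex on $\tau=1$. By homogeneity it is convex on $\tau>0$. Near every nonzero point with $\tau\le0$ it coincides with $h_x$. Hence it is convex on $H$, and is a support function. On $\mathbb S$ it is at most $r/2+\sqrt d\,\varepsilon\le r$, as required.

Let $J_{\omega,x}$ be the quantity of Lemma A.3 for this cube. The last statement of Lemma A.2, together with Lemma A.3, gives
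$$\mathbb E_{z,t}\,J_{\omega,x}\le Cb_\omega\,|\sigma^{\rho_\omega}(\phi_x)|^2.$$
The selection $\sigma^{\rho_\omega}$ does not depend on $x$. By Lemma A.5, the average of the right-hand side over $x\in X_M$ is at most $Cb_\omega\varepsilon^2M^{2-m}$. Averaging (9) over $x$ therefore gives
$$\mu_s(\varepsilon)\le C\varepsilon^2M^{2-m}\le C\varepsilon^{m}=C\varepsilon^{n-2}.$$

The matching lower bounds are Theorems 4.2 and 4.4. ∎
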